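\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tol}{\varepsilon_{\mathrm{tol}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Learnable Descent Algorithm with Nearly $O(\eps^{-1})$ Complexity\\ for Image Reconstruction with Definable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-smooth non-convex reconstruction model whose regularizer is the $(2,1)$-norm of a feature network. Chen, Ding and Ye proved that their learnable descent algorithm reaches stationarity tolerance $\eps$ in $O(\eps^{-3})$ iterations, and accelerated minimax methods attain the order $\eps^{-5/2}$. We add restarted momentum and a small random tilt to the algorithm. If the data are definable in an o-minimal structure, as the networks of Chen, Ding and Ye are, the same stopping test is met after $O(\eps^{-1}\log^4(1/\eps))$ function and gradient evaluations in expectation. No convexity, constraint qualification or prescribed \L{}ojasiewicz exponent is needed, but the constant depends on the architecture and the dimension. For semialgebraic data with algebraic coefficients, an explicit tilt gives the deterministic bound $\eps^{-1-o(1)}$. Without definability, the same algorithm has complexity $O(\eps^{-5/2})$.
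\end{abstract}

\section{Introduction}
\label{sec:intro}

Learned variational models reconstruct an image by minimizing a data fidelity term plus a regularizer built from a neural network. In the transfer learning framework of Chen, Ding and Ye \cite{cdy}, every reconstruction is a problem of the form
\begin{equation}\label{eq:model}
\min_{x}\ \phi(x):=f(x)+\sum_{k=1}^{d_1}\|q_k(x)\|,
\end{equation}
where $q=(q_1,\dots,q_{d_1})$ is a feature-extractor followed by an adapter. They solve it with a modified efficient learnable descent algorithm (ELDA). This method descends on a smoothing $\phi_\eps$ of $\phi$, and replaces $\eps$ by $\gamma\eps$ whenever
\begin{equation}\label{eq:test}
\|\nabla\phi_\eps(x)\|<\sigma\gamma\eps .
\end{equation}
Here $\sigma,\gamma\in(0,1)$ are fixed. Their main theorem \cite[Theorem 4.6]{cdy} states that the points passing \eqref{eq:test} accumulate only at Clarke stationary points, and that $O(\tol^{-3})$ iterations suffice to pass \eqref{eq:test} with $\sigma\gamma\eps<\tol$.

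The exponent can be lowered to $5/2$ by known acceleration techniques. This remains far from the exponent $1$ that smoothing attains for the objective gap of convex problems \cite{nes05}. The purpose of this paper is to reach the exponent $1$ for the test \eqref{eq:test} without convexity. We use one further property of the model: $f$ and $q$ are definable in an o-minimal structure. This holds for the model implemented in \cite{cdy}, whatever its weights. The results, stated in Theorem \ref{thm:main}, are as follows.
\begin{enumerate}
\item We give an inertial version of ELDA that stores a bounded number of vectors and needs no problem constants. Under the assumptions of \cite{cdy} alone, it has the same stationarity guarantee and complexity $O(\tol^{-5/2})$, the known accelerated order.
\item For definable data, its expected complexity is $O(\tol^{-1}\log^4(1/\tol))$. The only randomness is one vector $b$ drawn at the start, and almost every fixed $b$ gives $O(\tol^{-1}\log^5(1/\tol))$. This is the main result.
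\item One explicit $b$ gives complexity $\tol^{-1-o(1)}$ on every semialgebraic instance with algebraic coefficients.
\item Definability alone does not produce this rate. For the algorithm of \cite{cdy}, no exponent below $2$ is valid for all semialgebraic instances and all admissible step sizes.
\end{enumerate}

\paragraph{Paper organization}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} introduces the tilted smoothing and outlines the argument. Section \ref{sec:alg} contains the algorithm and its analysis. Section \ref{sec:examples} gives examples, including the one behind item 4, and Section \ref{sec:conclusion} concludes.

\paragraph{Notations}
Complex vectors are identified with real vectors of twice the length, so $x\in\R^n$ and $q_k(x)\in\R^{d_2}$. Vectors carry the Euclidean norm and matrices the operator norm. The Jacobian of $q_k$ is $\nabla q_k$. We write $[N]=\{1,\dots,N\}$, $Q=[0,1]^n$, and $|A|$ for the Lebesgue measure of a set $A$.

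\section{Related work}
\label{sec:related}

The learnable descent algorithm was introduced in \cite{lda} and developed into ELDA in \cite{elda}. The order $\eps^{-3}$ of \cite{cdy} also appears for variable smoothing with a linear inner map \cite{bw} and for smoothing on manifolds \cite{wc}.

Problem \eqref{eq:model} is the minimax problem for $f(x)+\sum_k\ip{w_k}{q_k(x)}$ over $\|w_k\|\le1$, and a point passing \eqref{eq:test} yields an $O(\eps)$-game-stationary pair. Such pairs can be found in $O(\eps^{-5/2})$ steps, up to logarithms, by accelerated proximal point methods \cite{km,ljj,olr}. Pan, Zheng and Li \cite{pzl} proved that $\Theta(\eps^{-5/2})$ is the exact deterministic complexity for smooth nonconvex-concave problems of unrestricted dimension. Our proximal module follows this line of work, with the doubling of the proximal parameter used in \cite{catalyst}. We claim no novelty for the exponent $5/2$.

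For definable functions, Kurdyka \cite{kur} bounded the length of gradient trajectories by differentiating along a definable curve of nearly worst points. Length bounds for the gradient and momentum methods are proved in \cite{josz,jll}, and finite length under variable smoothing in \cite{tao}. These results concern length and convergence, not acceleration. The Polyak--\L{}ojasiewicz inequality by itself does not permit dimension-free acceleration \cite{yfl}. Acceleration under that inequality is known locally \cite{kw,fy}, and under an additional aiming condition \cite{her}. In our setting the function changes with the tolerance, so a local rate for one fixed function is not enough.

Several of our tools come from elsewhere. The discrete energy of a momentum method is used as in Jin, Netrapalli and Jordan \cite{jnj}. Pairing the velocity with a vector field transversal to the level sets is the classical Chetaev method for proving instability in mechanics; see Palamodov \cite{pal}, and \cite{bp} for a related criterion with Lipschitz fields. That a generic linear perturbation removes degeneracy from a semialgebraic problem is the theme of \cite{dil}, and quantitative Sard theorems go back to Yomdin \cite{yom}. We also rely on the finiteness principle for Lipschitz selections of Fefferman and Shvartsman \cite{fs}.

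\paragraph{Our contributions}
The main new ingredient is Lemma \ref{lem:key}. It applies Kurdyka's selection argument to tuples of points, and differentiates with respect to both the level and the tilt. The outcome is a transversal field whose size and variation are controlled uniformly in the smoothing parameter. We know of no earlier bound near $\eps^{-1}$ for a gradient-type method on \eqref{eq:model} that avoids convexity, constraint qualifications and prescribed growth exponents.

\section{Method}
\label{sec:method}

The smoothing of \cite{cdy} is $\phi_\eps=f+r_\eps$, where $r_\eps=\sum_k h_\eps\circ q_k$ and
\begin{equation}\label{eq:huber}
h_\eps(y)=\max_{\|w\|\le1}\Big\{\ip{w}{y}-\frac\eps2\|w\|^2\Big\},
\qquad \nabla h_\eps(y)=\frac{y}{\max\{\|y\|,\eps\}}.
\end{equation}
One \emph{evaluation} means computing $f$, $r_\eps$ and their gradients at one point. It takes one forward and one backward pass through the network, and every iteration in \cite{cdy} uses at least one.

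Let $\chi:\R^n\to\R^n$ apply $s\mapsto s/\sqrt{1+s^2}$ to each coordinate. For $b\in Q$, define the tilted smoothing
\begin{equation}\label{eq:G}
G_{\eps,b}(x):=\phi_\eps(x)-\nu\eps\ip{b}{\chi(x)},\qquad \nu:=\frac{\sigma\gamma}{2n}.
\end{equation}
We use the bounded map $\chi$ because a linear tilt could destroy coercivity. The algorithm descends on $G_{\eps,b}$, but always applies the test \eqref{eq:test} to the untilted $\phi_\eps$. The analysis has two steps.

\paragraph{Step 1: Momentum crosses every level that is not blocked}
Suppose that near a level $v$ of $G_{\eps,b}$ there is a short, slowly varying vector field along which $G_{\eps,b}$ increases. Then the velocity of a momentum method builds up against that field, and $O(1/\eps)$ steps produce a prescribed decrease $D$. A run that gains less must therefore stay within exceptional levels, which we call blocked.

\paragraph{Step 2: Few levels are blocked}
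For most $b$, the blocked levels have measure at most $D$ times a polylogarithmic factor. Hence only polylogarithmically many runs can gain about $D$. There are $O(\log(1/\eps))$ relevant dyadic values of $D$, which gives the rate.

\section{Algorithm}
\label{sec:alg}

\subsection{Inertial learnable descent algorithm}

The algorithm works in stages $l=0,1,\dots$ and maintains a curvature estimate $\kappa$. In stage $l$ we write
\begin{equation}\label{eq:par}
\eps=\eps_l=\eps_0\gamma^l,\qquad \tau=\frac{\sigma\gamma\eps}{2},\qquad
\theta=\frac{\gamma^l}{4},\qquad \eta=\frac{\theta}{\kappa}=\frac{\eps}{4\eps_0\kappa},\qquad G=G_{\eps,b},
\end{equation}
where $\eta$ always uses the current $\kappa$. Three modules act on the current point $x$.

\paragraph{The $u$-module}
This is the learned step of ELDA. Compute $z=x-\alpha\nabla f(x)$ and $u=z-\alpha'\nabla r_\eps(z)$, where $(\alpha,\alpha')$ is the next pair in an arbitrary prescribed sequence of step sizes. Return $u$ if $G(u)\le G(x)$, and $x$ otherwise.

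\paragraph{The momentum module}
Set $z_0=x$, $s_0=0$ and $K=\lceil1/\theta\rceil$. For $0\le k<K$, compute
\begin{equation}\label{eq:mom}
y_k=z_k+(1-\theta)s_k,\quad g_k=\nabla G(y_k),\quad z_{k+1}=y_k-\eta g_k,\quad s_{k+1}=z_{k+1}-z_k,
\end{equation}
and check that
\begin{subequations}\label{eq:checks}
\begin{align}
G(z_{k+1})&\le G(y_k)-\tfrac\eta2\|g_k\|^2,\label{eq:check1}\\
G(y_k)&\le G(z_k)+\ip{g_k}{y_k-z_k}+\tfrac\kappa2\|y_k-z_k\|^2.\label{eq:check2}
\end{align}
\end{subequations}
The module \emph{fails} if a check is violated. Otherwise it returns the first of $z_1,\dots,z_K$ with the least value of $G$.

\paragraph{The proximal module}
Let $H=G+\kappa\|\cdot-x\|^2$. Starting from $z_0=y_0=x$, iterate
\begin{equation}\label{eq:agd}
z_{k+1}=y_k-\eta\nabla H(y_k),\qquad y_{k+1}=z_{k+1}+\frac{1-\sqrt\theta}{1+\sqrt\theta}(z_{k+1}-z_k).
\end{equation}
Put $K_1=\lceil2\theta^{-1/2}\rceil$ and $K_2=\lceil\theta^{-1/2}\log(2/\theta)\rceil\ge K_1$. Return $z_{K_1}$ if
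\begin{equation}\label{eq:proxdec}
H(z_{K_1})\le G(x)-\frac{\tau^2}{100\kappa}.
\end{equation}
Otherwise continue to $z_{K_2}$, and return it if it satisfies \eqref{eq:test} and $G(z_{K_2})\le G(x)$. In the remaining case the module fails.

\begin{algorithm}[htb]
\caption{Inertial ELDA for \eqref{eq:model}}\label{alg}
\textbf{Input:} $x_0\in\R^n$, $b\in Q$, $\eps_0,\kappa_0>0$, $\sigma,\gamma\in(0,1)$, $\tol\ge0$.
\begin{algorithmic}[1]
\STATE $x\leftarrow x_0$, $\kappa\leftarrow\kappa_0$
\FOR{$l=0,1,2,\dots$, with the parameters \eqref{eq:par},}
\WHILE{$x$ violates \eqref{eq:test}}
\STATE Run one \emph{cycle}: the $u$-module once, the momentum module once, and the proximal module $\lceil\theta^{-1/2}\rceil$ times. Each returned point replaces $x$.
\STATE End the cycle as soon as $x$ satisfies \eqref{eq:test} or a module fails. After a failure, keep the current $x$ and double $\kappa$.
\ENDWHILE
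\STATE Set $\tilde x_l=x$. If $\sigma\gamma\eps_l<\tol$, return $\tilde x_l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Within a stage, $G(x)$ never increases. At most one proximal call per cycle runs to $K_2$, since such a call ends the cycle. Hence a cycle in stage $l$ costs $O(1/\theta)=O(\gamma^{-l})$ evaluations, with an absolute constant.

\subsection{Convergence analysis}

\begin{definition}[Clarke stationary point]
A point $x$ is Clarke stationary for \eqref{eq:model} if $0\in\partial\phi(x)$, where $\partial$ is the Clarke subdifferential.
\end{definition}

The norm is convex, so for $C^1$ maps $f,q$ the chain rule \cite[Theorem 2.3.10]{clarke} holds with equality:
\begin{equation}\label{eq:subdiff}
\partial\phi(x)=\Big\{\nabla f(x)+\sum_k\nabla q_k(x)^\top w_k:\ \|w_k\|\le1,\ \ w_k=\frac{q_k(x)}{\|q_k(x)\|}\text{ if }q_k(x)\ne0\Big\}.
\end{equation}

\begin{definition}[Definability]
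An o-minimal structure is a sequence of Boolean algebras of subsets of $\R^m$, $m\ge1$, which contains the semialgebraic sets, is closed under products and coordinate projections, and whose members in $\R$ are finite unions of points and intervals. Its members are called definable. A map is definable if its graph is. A definable family consists of the fibers of one definable set or map.
\end{definition}

We use the following standard facts \cite{vdd,vdm}.
\begin{itemize}
\item[(O1)] A set described by a first-order formula in definable sets is definable. In particular, derivatives of definable maps are definable.
\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] In a definable family of subsets of $\R$, the number of connected components is bounded. In a definable family of functions of one variable, each domain splits into a bounded number of points and open intervals, with the function $C^1$ and monotone on each interval.
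\item[(O4)] Definable sets are Borel. Almost every point in the domain of a definable map is an interior point at which the map is differentiable.
\end{itemize}

\begin{assumption}
Conditions (A1)--(A3) are those of \cite{cdy} and hold throughout. Condition (A4) is used only where stated.
\begin{itemize}
\item[(A1)] $f$ has an $L_f$-Lipschitz gradient.
\item[(A2)] Each $q_k$ has an $L_q$-Lipschitz Jacobian, with $\|\nabla q_k\|\le M$ everywhere.
\item[(A3)] $\phi$ is coercive. Its minimum is denoted by $\phi^*$.
\item[(A4)] $f$ and $q$ are definable in one o-minimal structure.
\end{itemize}
\end{assumption}

The following constants appear only in the analysis:
\begin{gather*}
c_0=\frac{d_1+1}{2},\qquad \kappa^*=L_f+d_1L_q+\eps_0+\frac{d_1M^2}{\eps_0},\qquad \bar\kappa=\max\{\kappa_0,2\kappa^*\},\qquad F=\log_2\frac{\bar\kappa}{\kappa_0},\\
\bar\phi=\phi(x_0)+\frac{2c_0\eps_0}{1-\gamma},\qquad \Delta=\bar\phi-\phi^*+c_0\eps_0 .
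\end{gather*}

\begin{lemma}\label{lem:basic}
In every stage, $|G-\phi|\le c_0\eps$ and $\|\nabla G-\nabla\phi_\eps\|\le\tau$. Moreover, $G+\frac{\kappa^*}{2}\|\cdot\|^2$ is convex and $\nabla G$ is $\kappa^*/(4\theta)$-Lipschitz.
\end{lemma}

\begin{proof}
The function $s/\sqrt{1+s^2}$ and its first two derivatives are bounded by $1$ in absolute value. So the tilt in \eqref{eq:G} and its gradient are bounded by $n\nu\eps=\tau\le\eps/2$, and its Hessian by $\eps_0$. Together with $0\le\|y\|-h_\eps(y)\le\eps/2$, this proves the first sentence.

By \eqref{eq:huber}, $h_\eps\circ q_k+\frac{L_q}2\|\cdot\|^2$ is a maximum of convex functions. Since $\nabla h_\eps$ is bounded by $1$ and $1/\eps$-Lipschitz, the gradient of $h_\eps\circ q_k$ is $(L_q+M^2/\eps)$-Lipschitz. Summing over $k$ and using $\eps_0/\eps=1/(4\theta)\ge1$ proves the second sentence.
\end{proof}

Let $n_l$ be the number of cycles in stage $l$. We first bound it without (A4).

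\begin{lemma}\label{lem:general}
For every $b\in Q$:
\begin{enumerate}
\item No module fails when $\kappa\ge\kappa^*$. Thus $\kappa\le\bar\kappa$ always, and at most $F$ failures occur.
\item In every stage, $G\ge\bar\phi-\Delta$ on $\R^n$, and $G(x)\le\bar\phi$ at the current point.
\item $n_l\le1+F+100\bar\kappa\Delta\sqrt\theta/\tau^2=O(\gamma^{-3l/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa\ge\kappa^*$. Lemma \ref{lem:basic} gives both inequalities \eqref{eq:checks}. It also shows that $H$ is $\kappa$-strongly convex and that $\nabla H$ has Lipschitz constant at most $\kappa/(4\theta)+2\kappa\le1/\eta$. Let $z^*$ minimize $H$, and put $\Delta_H=H(x)-H(z^*)$. The standard estimate for \eqref{eq:agd} \cite[Theorem 2.2.3]{nes04} is
\[
H(z_k)-H(z^*)\le(1-\sqrt\theta)^k\Big(\Delta_H+\frac\kappa2\|x-z^*\|^2\Big)\le2e^{-k\sqrt\theta}\Delta_H .
\]
The right side is at most $\Delta_H/2$ for $k=K_1$, and at most $\theta\Delta_H$ for $k=K_2$.

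If \eqref{eq:proxdec} is violated, the first bound and $H(x)=G(x)$ give $\Delta_H<\tau^2/(50\kappa)$. The second gives $G(z_{K_2})\le H(z_{K_2})\le G(x)$ and $\|\nabla H(z_{K_2})\|^2\le2\theta\Delta_H/\eta=2\kappa\Delta_H$. Both $x$ and $z_{K_2}$ lie within $\sqrt{2\Delta_H/\kappa}$ of $z^*$. Hence
\[
\|\nabla G(z_{K_2})\|\le\|\nabla H(z_{K_2})\|+2\kappa\|z_{K_2}-x\|\le5\sqrt{2\kappa\Delta_H}<\tau .
\]
By Lemma \ref{lem:basic}, $z_{K_2}$ satisfies \eqref{eq:test}. This proves the first claim.

Since $G(x)$ does not increase and $|G-\phi|\le c_0\eps$, stage $j$ raises $\phi(x)$ by at most $2c_0\eps_j$. So in stage $l$ we have $G(x)\le\phi(x_0)+2c_0\sum_{j\le l}\eps_j\le\bar\phi$. Also $G\ge\phi^*-c_0\eps_0$, which proves the second claim.

A cycle that neither contains a failure nor ends the stage achieves \eqref{eq:proxdec} at least $\theta^{-1/2}$ times. It therefore lowers $G$ by at least $\theta^{-1/2}\tau^2/(100\bar\kappa)$. The third claim follows from the first two.
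\end{proof}

We now turn to Step 1. The next result reduces the existence of a Lipschitz vector field to a condition on finitely many points.

\begin{lemma}[Theorem 1.1 of \cite{fs}]\label{lem:fs}
There is an integer $\Gamma\ge1$, depending only on $n$, with the following property. Let $X$ be a metric space, let $L>0$, and assign to each $x\in X$ a nonempty compact convex set $\mathcal F(x)\subset\R^n$. Suppose that the restriction of $\mathcal F$ to every subset of at most $2^n$ points has an $L$-Lipschitz selection. Then $\mathcal F$ has a $\Gamma L$-Lipschitz selection on $X$.
\end{lemma}

Put $N=2^n$. Using (A3), fix a rational $R>0$ such that $\|x\|\le R$ whenever $\phi(x)\le\bar\phi+10\Delta+c_0\eps_0$. Fix a rational $c>0$ with
\begin{equation}\label{eq:c}
c\le\frac1{16},\qquad c^2<\frac{\eps_0}{8\bar\kappa},\qquad c\le\frac{\sigma^2\gamma^2}{32\eps_0\bar\kappa}.
\end{equation}
For $0<\eps\le\eps_0$, write
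\[
\delta=c\eps^2,\qquad\lambda=\log(e/\delta).
\]
Since $\bar\kappa\ge\eps_0$, we have $\delta\le1$ and $\lambda\ge1$.

\begin{definition}[Blocked level]\label{def:blocked}
Let $0<\eps\le\eps_0$, $D>0$ and $b\in Q$. For $v\in\R$, put
\[
S_v=\{x:\ \|x\|\le R,\ |G_{\eps,b}(x)-v|\le6D\}.
\]
The level $v$ is blocked if there are $x_1,\dots,x_N\in S_v$, not necessarily distinct, for which the system
\begin{equation}\label{eq:system}
\ip{V_i}{\nabla G_{\eps,b}(x_i)}\ge1,\qquad \|V_i\|\le\frac{c}{\sqrt{\eps D}},\qquad
\|V_i-V_j\|\le\frac{c}{\Gamma D}\big(\|x_i-x_j\|+\delta\big),
\end{equation}
with $i,j\in[N]$, has no solution $V_1,\dots,V_N\in\R^n$. Such a tuple is called a witness for $v$. The set of blocked levels is denoted by $Z(\eps,D,b)$.
\end{definition}

\begin{lemma}\label{lem:momentum}
Suppose that a call of the momentum module in Algorithm \ref{alg} starts at $x$ and returns $x^+$. Put $d=G(x)-G(x^+)$. Then
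\begin{enumerate}
\item $c\eps^3\le d\le\Delta$;
\item $[G(x^+),G(x)]\subset Z(\eps,D,b)$ for every $D\in[d,2d]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $x$ violates \eqref{eq:test}, so $\|\nabla G(x)\|\ge\tau$. By \eqref{eq:check1} with $k=0$ and by \eqref{eq:c}, we get $d\ge\eta\tau^2/2\ge c\eps^3$. Lemma \ref{lem:general} gives $d\le\Delta$. This is the first claim.

For the second, fix $D\in[d,2d]$ and $v\in[G(x^+),G(x)]$, and put $\bar s=\sqrt{2\eta D}$. Then $\bar s\ge\eta\tau\ge\delta$ by \eqref{eq:c}. From \eqref{eq:mom},
\begin{equation}\label{eq:velocity}
s_{k+1}=(1-\theta)s_k-\eta g_k .
\end{equation}
Expand $\|s_{k+1}\|^2$, add the inequalities \eqref{eq:checks}, and use $\eta\kappa=\theta$. This gives
\[
G(z_{k+1})+\frac{\|s_{k+1}\|^2}{2\eta}\le G(z_k)+(1+\theta)(1-\theta)^2\frac{\|s_k\|^2}{2\eta}\le G(z_k)+\frac{\|s_k\|^2}{2\eta}.
\]
Since $G(z_k)\ge G(x)-D$, it follows that $G(z_k)\le G(x)$ and $\|s_k\|\le\bar s$ for $0\le k\le K$. Then $\|g_k\|\le2\bar s/\eta$ by \eqref{eq:velocity}, and \eqref{eq:checks} yields
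\[
G(x)-D\le G(y_k)\le G(x)+\frac{2\bar s^2}{\eta}+\frac{\kappa\bar s^2}2\le G(x)+5D .
\]
As $D\le2\Delta$, the choice of $R$ shows that $y_k\in S_v$ for all $k<K$.

Suppose that $v$ is not blocked. Give $S_v$ the metric that equals $\|y-y'\|+\delta$ for $y\ne y'$, and set
\[
\mathcal F(y)=\big\{V:\ \ip{V}{\nabla G(y)}\ge1,\ \|V\|\le c/\sqrt{\eps D}\big\}.
\]
The system \eqref{eq:system} is solvable for every tuple in $S_v$. So these compact convex sets are nonempty, and Lemma \ref{lem:fs} applies with $L=c/(\Gamma D)$. We obtain a selection $V$ on $S_v$ with
\[
\|V(y)-V(y')\|\le\frac cD\big(\|y-y'\|+\delta\big).
\]
For $1\le k<K$ we have $y_k-y_{k-1}=s_k+(1-\theta)(s_k-s_{k-1})$, which has norm at most $3\bar s$. Therefore
\[
\|V(y_k)-V(y_{k-1})\|\,\|s_k\|\le\frac{4c\bar s^2}{D}=8c\eta\le\frac\eta2 .
\]
Let $I_k=\ip{V(y_k)}{s_{k+1}}$. By \eqref{eq:velocity}, $I_0\le-\eta$ and
\[
I_k\le(1-\theta)\ip{V(y_k)}{s_k}-\eta\le(1-\theta)I_{k-1}-\frac\eta2 .
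\]
Since $(1-\theta)^K\le1/2$, this recursion gives $I_{K-1}\le-\eta/(4\theta)=-1/(4\kappa)$. On the other hand, the Cauchy--Schwarz inequality and \eqref{eq:c} give
\[
I_{K-1}^2\le\frac{c^2\bar s^2}{\eps D}=\frac{c^2}{2\eps_0\kappa}<\frac1{16\kappa^2}.
\]
This contradiction proves the second claim.
\end{proof}

For Step 2 we need a bound on the average derivative of a definable function.

\begin{lemma}\label{lem:average}
Consider a definable family of real functions $\psi(b,t)$ with domains $A\times(0,1)$, where $A\subset Q$ may vary within the family. Let $\partial$ be one of $\partial_t,\partial_{b_1},\dots,\partial_{b_n}$. Suppose that on each line in the direction of $\partial$, the values of $\psi$ lie in some interval of length $\Lambda$. Then, for every $\delta\in(0,1]$,
\begin{equation}\label{eq:average}
\int_{A\times(0,1)}\Big(|\partial\psi|+\frac{|\partial\psi|}{(|\psi|+\delta)\log(e/\delta)}\Big)\,db\,dt\le
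\begin{cases}C|A|,&\partial=\partial_t,\\ C,&\text{otherwise,}\end{cases}
\end{equation}
where $C$ depends only on the family and on $\Lambda$.
\end{lemma}

\begin{proof}
By (O3), the restriction of $\psi$ to a line has a bounded number of monotone $C^1$ pieces. On each piece, a change of variables bounds the integral of $|\partial\psi|$ by $\Lambda$. It bounds the integral of $|\partial\psi|/(|\psi|+\delta)$ by $2\log(1+\Lambda/\delta)\le C\log(e/\delta)$. The lines that meet the domain form a set of measure $|A|$ in the first case, and at most $1$ in the second. Fubini's theorem finishes the proof.
\end{proof}

\begin{lemma}\label{lem:key}
Assume (A4). There is a constant $C_*$ such that, whenever $0<\eps\le\eps_0$, $D\ge c\eps^3$ and $0<\beta\le1/\lambda$,
\[
\Big|\Big\{b\in Q:\ |Z(\eps,D,b)|>\frac{C_*\lambda D}{\beta}\Big\}\Big|\le\beta .
\]
\end{lemma}

\begin{proof}
We show that if many tilts had a long interval of blocked levels, the derivatives of the witnesses would solve \eqref{eq:system}.

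\emph{Selection of witnesses.}
By (O1), the sets $Z(\eps,D,b)$ form a definable family. By (O3), each has at most $C_0$ components. For $W>0$, let $A$ be the set of $b\in Q$ for which $Z(\eps,D,b)$ contains an open interval of length $W$. For $b\notin A$ we have $|Z(\eps,D,b)|\le C_0W$.

By (O2), select such an interval $(v(b),v(b)+W)$ for each $b\in A$. For $0<t<1$, select a witness $x_1(b,t),\dots,x_N(b,t)$ for the level $v(b)+Wt$. Define $e_i(b,t)\in[-6,6]$ and $\xi_i(b,t)\in\R^n$ by
\begin{equation}\label{eq:identity}
G_{\eps,b}(x_i)=v(b)+Wt+De_i,\qquad \xi_i=\chi(x_i)+\frac{\nabla v(b)}{\nu\eps},
\end{equation}
where $\nabla v$ is set to $0$ outside the interior points of differentiability. All selections are made definably and jointly in $(\eps,D,W,b,t)$. Consequently, the constants $C$ below are independent of $\eps$, $D$, $W$ and $\beta$.

Now take $W=T\lambda D/\beta$ with $T\ge1$, and suppose that $|A|>\beta$. We derive a contradiction when $T$ is a sufficiently large constant. The lemma then follows with $C_*=C_0T$.

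\emph{A point with small derivatives.}
Apply Lemma \ref{lem:average} in every direction to $e_i$ and to the coordinates of $x_i$ and of $x_i-x_j$. These functions are uniformly bounded. Apply it also in the direction $t$ to the coordinates of $\xi_i$, which vary by at most $2$ when $b$ is fixed.

Multiply the integrands for the $b$-directions by $\beta$, and add all the integrands. Since $\beta<|A|$, the sum has mean at most $C$ on $A\times(0,1)$. By (O4), it is at most $C$ at some interior point $(b,t)$ where $v$ and all the functions above are differentiable. Fix this point. Write a dot for $\partial_t$, let $B_i$ be the Jacobian of $x_i$ with respect to $b$, and put $\delta_{ij}=\|x_i-x_j\|+\delta$. Then
\begin{align}
\|\dot x_i\|+|\dot e_i|&\le C,& \|\dot x_i-\dot x_j\|&\le C\lambda\delta_{ij},\label{eq:dt}\\
\|B_i\|+\|\nabla_be_i\|&\le C/\beta,& \|B_i-B_j\|&\le C\lambda\delta_{ij}/\beta,\label{eq:db}
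\end{align}
and $\|\dot\xi_i\|\le C\lambda(\|\xi_i\|+\delta)$. We have $\dot\xi_i=\nabla\chi(x_i)\dot x_i$, and the diagonal matrix $\nabla\chi(x_i)$ has diagonal entries at least $(1+R^2)^{-3/2}$. Hence
\begin{equation}\label{eq:anchor}
\|\dot x_i\|\le C\lambda(\|\xi_i\|+\delta).
\end{equation}
Let $g_i=\nabla G_{\eps,b}(x_i)$. Differentiating the first identity in \eqref{eq:identity} in $t$ and in $b$ gives
\begin{equation}\label{eq:diff}
\ip{g_i}{\dot x_i}=W+D\dot e_i,\qquad B_i^\top g_i=\nu\eps\,\xi_i+D\nabla_be_i .
\end{equation}

\emph{Combining the two derivatives.}
Define $\rho>0$ by
\[
\rho^2=\frac{W}{\lambda\beta\nu\eps}=\frac{TD}{\beta^2\nu\eps}.
\]
Since $\rho^2\ge D/\eps\ge\delta\ge\delta^2$, we have $\rho\ge\delta$. We construct vectors $U_i$ with
\begin{equation}\label{eq:U}
\ip{U_i}{g_i}\ge W-C\lambda D,\qquad\|U_i\|\le C\lambda\rho,\qquad\|U_i-U_j\|\le C\lambda^2\delta_{ij}.
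\end{equation}
If $\rho\ge1$, then $U_i=\dot x_i$ works by \eqref{eq:dt} and \eqref{eq:diff}. If $\rho<1$, set
\[
\omega_i=\frac1{1+\|\xi_i\|^2/\rho^2},\qquad U_i=\omega_i\big(\dot x_i+\lambda\beta B_i\xi_i\big).
\]
Note that $\omega_i\le1$ and $\|\omega_i\xi_i\|\le\rho/2$. The choice of $\rho$ gives $\omega_i(W+\lambda\beta\nu\eps\|\xi_i\|^2)=W$. So \eqref{eq:diff} yields
\[
\ip{U_i}{g_i}=W+D\omega_i\dot e_i+\lambda\beta D\ip{\nabla_be_i}{\omega_i\xi_i}\ge W-C\lambda D .
\]
The second bound in \eqref{eq:U} follows from \eqref{eq:db}, \eqref{eq:anchor} and $\delta\le\rho$.

For the third, observe that $\|\xi_i-\xi_j\|=\|\chi(x_i)-\chi(x_j)\|\le\delta_{ij}$. The map $\xi\mapsto\xi/(1+\|\xi\|^2/\rho^2)$ is $1$-Lipschitz. Indeed, its Jacobian is symmetric, with eigenvalues among $1/(1+s^2)$ and $(1-s^2)/(1+s^2)^2$, where $s=\|\xi\|/\rho$. Thus \eqref{eq:db} gives
\[
\lambda\beta\|B_i\omega_i\xi_i-B_j\omega_j\xi_j\|\le\lambda\beta\Big(\frac\rho2\|B_i-B_j\|+\|B_j\|\delta_{ij}\Big)\le C\lambda^2\delta_{ij}.
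\]
For the other term of $U_i$, order the pair so that $\|\xi_j\|\le\|\xi_i\|$, and write
\[
\omega_i\dot x_i-\omega_j\dot x_j=\omega_i(\dot x_i-\dot x_j)+(\omega_i-\omega_j)\dot x_j .
\]
The first summand has norm at most $C\lambda\delta_{ij}$. By the mean value theorem, there is $s\ge\|\xi_j\|/\rho$ with $|\omega_i-\omega_j|\le2s(1+s^2)^{-2}\delta_{ij}/\rho$. By \eqref{eq:anchor}, $\|\dot x_j\|\le C\lambda\rho(s+1)$. Since $2s(s+1)\le2(1+s^2)^2$, the second summand also has norm at most $C\lambda\delta_{ij}$. This proves \eqref{eq:U}.

\emph{The contradiction.}
The definitions of $W$ and $\rho$, together with $\lambda\beta\le1$, give
\[
\frac{\lambda D}{W}\le\frac1T,\qquad\frac{\lambda\rho}{W}=\frac1{\sqrt{T\nu\eps D}},\qquad\frac{\lambda^2}{W}\le\frac1{TD}.
\]
So if $T$ is large in terms of $C,c,\nu,\Gamma$, the vectors $V_i=2U_i/W$ solve \eqref{eq:system}. This is impossible, because $x_1,\dots,x_N$ is a witness.
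\end{proof}

We can now state the main theorem. Let $\mathcal N(\tol,b)$ be the total number of evaluations made by Algorithm \ref{alg}, including those in failed modules. By construction, the output satisfies $\|\nabla\phi_\eps(x)\|<\sigma\gamma\eps<\tol$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and run Algorithm \ref{alg} from any $x_0$ with any prescribed step sizes in the $u$-module. In claims 2--4, let $0<\tol\le1/2$.
\begin{enumerate}
\item If $\tol=0$, then for every $b\in Q$ each stage is finite, the sequence $\{\tilde x_l\}$ is bounded, and all its accumulation points are Clarke stationary for \eqref{eq:model}.

\item For every $b\in Q$, $\mathcal N(\tol,b)\le C_1\tol^{-5/2}$. The constant $C_1$ depends only on $L_f$, $L_q$, $M$, $d_1$, $\phi(x_0)-\phi^*$, $\eps_0$, $\kappa_0$, $\sigma$ and $\gamma$.

\item Assume also (A4), and let $b$ be uniform on $Q$. There is $C_2$, independent of $\tol$ and of $p\in(0,1]$, such that
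\begin{gather}
\mathbb P\Big(\mathcal N(\tol,b)>\frac{C_2}{p}\,\tol^{-1}\log^3\frac1\tol\Big)\le p,\label{eq:prob}\\
\mathbb E\,\mathcal N(\tol,b)\le C_2\,\tol^{-1}\log^4\frac1\tol .\label{eq:exp}
\end{gather}
For almost every fixed $b\in Q$, $\mathcal N(\tol,b)=O(\tol^{-1}\log^5(1/\tol))$ as $\tol\to0$.

\item Suppose that the graphs of $f$ and $q$ are semialgebraic sets described by polynomials with real algebraic coefficients, and that $\sigma\gamma$ is rational. Let the coordinates of $b\in Q$ be algebraically independent over $\mathbb Q$; for example, take $b_j=\exp(-\sqrt{\pi_j})$ with $\pi_j$ the $j$th prime. Then $\mathcal N(\tol,b)=O(\tol^{-1-a})$ for every $a>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The stages are finite by Lemma \ref{lem:general}. Since $\phi(\tilde x_l)\le\bar\phi+c_0\eps_0$, the sequence $\{\tilde x_l\}$ is bounded. Stationarity follows as in \cite{lda,cdy}. Put $w_k^l=\nabla h_{\eps_l}(q_k(\tilde x_l))$. Given an accumulation point $\bar x$, pass to a subsequence along which $\tilde x_l\to\bar x$ and each $w_k^l$ has a limit $w_k$. By \eqref{eq:huber}, $\|w_k\|\le1$, and $w_k=q_k(\bar x)/\|q_k(\bar x)\|$ if $q_k(\bar x)\ne0$. Taking limits in \eqref{eq:test} gives $\nabla f(\bar x)+\sum_k\nabla q_k(\bar x)^\top w_k=0$. With \eqref{eq:subdiff}, this proves the first claim.

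For $\tol>0$, the index $\hat l$ of the last stage does not depend on $b$, and
\begin{equation}\label{eq:total}
\gamma^{-\hat l}\le\max\{1,\sigma\eps_0/\tol\},\qquad \mathcal N(\tol,b)\le C\sum_{l=0}^{\hat l}\gamma^{-l}(1+n_l).
\end{equation}
Inserting $n_l=O(\gamma^{-3l/2})$ from Lemma \ref{lem:general} proves the second claim.

For the third claim, fix a stage $l$. Put $D_j=2^jc\eps_l^3$, and let $J$ be the least positive integer with $D_J\ge\Delta$. Both $J$ and $\lambda$ are $O(l+1)$. By Lemma \ref{lem:momentum}, the decrease in a successful momentum call lies in $[D_j/2,D_j]$ for some $j\in[J]$. The interval of values that the call crosses is then contained in $Z(\eps_l,D_j,b)$. These intervals have disjoint interiors, because $G(x)$ never increases within the stage. Every cycle contains a successful momentum call, except possibly the last one and those with a failure. Hence
\begin{equation}\label{eq:count}
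n_l\le1+F+2\sum_{j=1}^J\frac{|Z(\eps_l,D_j,b)|}{D_j}.
\end{equation}
The right side does not involve the iterates, so their dependence on $b$ plays no role. Apply Lemma \ref{lem:key} to each $D_j$ with $\beta=p/(\lambda+J)$. A union bound gives a constant $C\ge1$ such that
\begin{equation}\label{eq:tail}
\mathbb P\big(n_l>C(l+1)^3/p\big)\le p\qquad\text{for all }l\ge0,\ 0<p\le1 .
\end{equation}

To obtain \eqref{eq:prob}, use \eqref{eq:tail} in stage $l\le\hat l$ with $p_l=p(1-\sqrt\gamma)\gamma^{(\hat l-l)/2}$. These numbers sum to at most $p$. Outside the exceptional events, \eqref{eq:total} gives
\[
\mathcal N(\tol,b)\le\frac Cp(\hat l+1)^3\gamma^{-\hat l}\sum_{l=0}^{\hat l}\gamma^{(\hat l-l)/2}\le\frac{C_2}p\,\tol^{-1}\log^3\frac1\tol .
\]
Next, \eqref{eq:tail} implies $\mathbb P(n_l>s)\le C(l+1)^3/s$ for all $s>0$, while $n_l\le C\gamma^{-3l/2}$ always. Integrating over $1\le s\le C\gamma^{-3l/2}$ gives $\mathbb E\,n_l=O((l+1)^4)$, and \eqref{eq:exp} follows from \eqref{eq:total}. Finally, take $p=(l+1)^{-2}$ in \eqref{eq:tail}. By the Borel--Cantelli lemma, almost every $b$ satisfies $n_l\le C(l+1)^5$ for all large $l$. With \eqref{eq:total}, this completes the third claim.

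For the last claim we may assume that $a$ is rational. Fix a rational $\Delta'\ge2\Delta$. For small real $\eps>0$, let $E_\eps$ be the set of $b'\in Q$ such that $Z(\eps,D,b')$ contains an open interval of length $\eps^{-a}D$ for some $D\in[c\eps^3,\Delta']$.

The set $Z(\eps,D,b')$ grows with $D$, since $S_v$ grows and \eqref{eq:system} becomes stricter. So if $b'\in E_\eps$, rounding $D$ up gives $|Z(\eps,D',b')|\ge\eps^{-a}D'/2$ for one of $O(\log(1/\eps))$ numbers $D'=2^jc\eps^3$. For small $\eps$, the choice $\beta=\eps^{a/2}$ satisfies $\beta\le1/\lambda$ and $C_*\lambda/\beta<\eps^{-a}/2$. Lemma \ref{lem:key} then gives $|E_\eps|=O(\eps^{a/2}\log(1/\eps))\to0$. By Fatou's lemma,
\[
E=\{b'\in Q:\ b'\in E_\eps\text{ for all sufficiently small }\eps>0\}
\]
has measure zero.

The set $E$ is described by a first-order formula over the real field whose constants are all real algebraic numbers. Such numbers are themselves described by formulas over $\mathbb Q$. By the Tarski--Seidenberg theorem, $E$ is given by sign conditions on finitely many nonzero polynomials with rational coefficients. As $E$ has empty interior, one of these polynomials vanishes at each of its points. Therefore $b\notin E$.

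The set $\{\eps:b\in E_\eps\}$ is a finite union of points and intervals, and it contains no interval $(0,\eps')$. So it is disjoint from some such interval. For all large $l$ and all $j\in[J]$, we thus have $|Z(\eps_l,D_j,b)|\le C_0\eps_l^{-a}D_j$, where $C_0$ bounds the number of components. Now \eqref{eq:count} and \eqref{eq:total} give $\mathcal N(\tol,b)=O(\tol^{-1-a}\log(1/\tol))$. This suffices, since $a$ is arbitrary. The stated example is algebraically independent by the Lindemann--Weierstrass theorem, because square roots of distinct primes are linearly independent over $\mathbb Q$.
\end{proof}

\section{Examples and discussions}
\label{sec:examples}

\paragraph{Models that satisfy (A4)}
The implementation in \cite{cdy} uses a quadratic fidelity term and convolutional networks with the piecewise quadratic smoothed ReLU of \cite{lda}. These data are semialgebraic, so (A4) holds for all weights and measurements. If the weights, the measurements and the ReLU parameter are rational, they also meet the condition on $f$ and $q$ in claim 4, since the discrete Fourier matrix has algebraic entries. Networks with softplus, sigmoid or $\tanh$ activations satisfy (A4) because the real exponential field is o-minimal \cite{wilkie}.

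\paragraph{Uniformity over domains and adapters}
For a fixed architecture with definable activations, $(f,q)$ ranges over a definable family indexed by the weights and the measurement. In the proof of Lemma \ref{lem:key}, these indices can be adjoined to the parameters $(\eps,D,W)$ with no other change. Hence one constant $C_2$ serves all members of the family that share bounds on $L_f,L_q,M,\Delta$ and $R$. In particular, it does not deteriorate when an adapter makes the problem nearly degenerate.

\paragraph{The algorithm of Chen, Ding and Ye on semialgebraic data}
Fix an integer $m\ge2$. In one variable, let $q=0$ and
\[
f(x)=\frac{|x|^{m+1}}{m+1}\quad\text{for }|x|\le1,\qquad f(x)=|x|-\frac{m}{m+1}\quad\text{for }|x|>1.
\]
Then (A1)--(A4) hold. Run \cite[Algorithm 1]{cdy} from $x_0=1$ with parameters satisfying, in its notation, $\alpha_t<\eta_1$ and $\eps_0\le\eta_3/2$. Its learned step is always rejected, because that step has length less than $\eta_1|f'(x_t)|$. At smoothing level $\eps$, its line search requires
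\[
f(x_{t+1})-f(x_t)\le-\frac{\eta_3}{\eps}|x_{t+1}-x_t|^2 .
\]
By convexity, the accepted step size $a_t$ is at most $\eps/\eta_3\le1/2$. Hence $x_{t+1}=x_t(1-a_tx_t^{m-1})\in(0,1]$ and $x_{t+1}^{1-m}\le x_t^{1-m}+C_ma_t$.

Let $T_j$ be the number of iterations at level $\eps_j=\eps_0\gamma^j$. When level $\eps_l$ ends, $x^m<\sigma\gamma\eps_l$, so
\[
(\sigma\gamma\eps_l)^{-1+1/m}\le1+\frac{C_m}{\eta_3}\sum_{j\le l}\eps_jT_j .
\]
This rules out $T_j=o(\eps_j^{-2+1/m})$. Since $m$ is arbitrary, adding (A4) to \cite[Theorem 4.6]{cdy} cannot bring its exponent below $2$.

\paragraph{Current limitations}
The improvement beyond the exponent $5/2$ uses (A4). The constant $C_2$ is not explicit, and the proof allows it to grow at least exponentially with $n$. The theorem therefore does not conflict with the dimension-free lower bound of \cite{pzl}, and it does not predict the behavior of a network unrolled for a few phases. All statements assume exact arithmetic. We do not claim that the exponent $1$ is optimal among all algorithms in fixed dimension.

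\section{Conclusions}
\label{sec:conclusion}

With restarted momentum and a generic tilt, the learnable descent algorithm meets the stopping test of \cite{cdy} in $O(\tol^{-1})$ evaluations, up to logarithmic factors, on every definable instance satisfying (A1)--(A3). Without definability it keeps the stationarity guarantee and has complexity $O(\tol^{-5/2})$. We leave open whether the tilt can be removed, and whether the constant can be made polynomial in the network size for useful architectures.

\end{document}
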